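# Strong multiobjective duality for the Markowitz problem with a cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach a family of biobjective dual problems to the long-only Markowitz problem in which at most $K$ of $n$ securities may be held. The dual of level $m$ has at most $2^m$ explicit blocks of multipliers. From a certain level on, strong and converse duality hold on the whole efficient frontier, including unsupported and improperly efficient portfolios. For $K=n$ this level is zero, and Wanka's strong duality theorem is recovered.

Suppose that the number of risk factors is fixed, that $K$ is at least a fixed fraction of $n$, and that the normalized data of the securities are independent with uniformly bounded supports and densities. Then level $O(\log n/\log\log n)$ suffices with high probability, so that the dual has size $n^{1+o(1)}$. A random market of uncorrelated securities shows that this order is optimal.

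## 1. Introduction

An investor chooses among $n$ risky securities with expected returns $\mu=(\mu_1,\dots,\mu_n)^T$ and positive semidefinite covariance matrix $\sigma$. A portfolio is a point of $\Delta=\{x\in\mathbb R^n:x\ge0,\ \sum_ix_i=1\}$. Its expected return is $E(x)=\mu^Tx$ and its variance is $V(x)=x^T\sigma x$. For $S\subseteq[n]=\{1,\dots,n\}$, let $\Delta_S$ be the set of portfolios that vanish outside $S$.

We allow at most $K$ positions, $1\le K\le n$, and study

$$(P)\qquad F(x)=\begin{pmatrix}f_1(x)\\ f_2(x)\end{pmatrix}=\begin{pmatrix}-E(x)\\ V(x)\end{pmatrix}\to\text{v-min},\qquad x\in\Delta,\quad|\operatorname{supp}x|\le K .$$

Points satisfying these constraints are called admissible. The case $K=n$ is the problem of Markowitz (1952). For $K<n$ the problem is not convex, and its scalarizations are NP-hard in general (cf. Gao and Li (2013)).

**Definition 1.** A portfolio $x$ *dominates* $z\in\mathbb R^2$ if $F(x)\le z$ componentwise and $F(x)\ne z$. Let $\mathcal U$ be the set of all $z$ that no admissible portfolio dominates. An admissible $\bar x$ is *efficient* if $F(\bar x)\in\mathcal U$.

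**Definition 2.** An efficient $\bar x$ is *properly efficient* if there is $N>0$ such that $f_i(\bar x)-f_i(x)\le N(f_j(x)-f_j(\bar x))$ whenever $x$ is admissible, $\{i,j\}=\{1,2\}$ and $f_i(x)<f_i(\bar x)$.

For $K=n$, proper efficiency means minimizing a weighted sum of $f_1,f_2$ with positive weights (Geoffrion (1968)). In that case Wanka (1999, Theorem 2) proved that every properly efficient value is attained by an efficient solution of an explicit dual problem.

Our aim is to extend this theorem to every $K$ and every efficient portfolio, and to prove its converse. This includes unsupported portfolios, which minimize no weighted sum. Enumerating all supports would give a dual of exponential size, so the main question is how large the dual has to be.

Theorem 2 bounds the size deterministically for factor models with small leverage. Theorem 3 and its corollary give size $n^{1+o(1)}$ in the random markets described in the abstract. Theorem 4 gives a matching lower bound on the number of blocks for one such market.

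## 2. The dual portfolio optimization problem

Fix a factor representation

$$\sigma=BB^T+\operatorname{diag}(d_1,\dots,d_n),\qquad d_i\ge0,$$

where $B$ has rows $b_i^T$, $b_i\in\mathbb R^p$, $p\ge0$. Every covariance matrix has one. Put $q=p+2$. A subset of $[n]$ with $K$ elements is called a $K$-set.

To reach improperly efficient portfolios, we take multipliers in the ring

$$\mathbb D=\{a+\varepsilon a':a,a'\in\mathbb R\},\qquad\varepsilon^2=0 .$$

It is ordered lexicographically: $a+\varepsilon a'>0$ if $a>0$, or if $a=0$ and $a'>0$. We call $a$ the real part.

Let $z\in\mathbb R^2$ and let $\mathcal S$ be a family of subsets of $[n]$. A *block for* $(z,\mathcal S)$ is a tuple $(y,s,\lambda,w)\in\mathbb D^p\times\mathbb D^n\times\mathbb D\times\mathbb D$ with $\lambda>0$ and

$$b_i^Ty+\sqrt{d_i}\,s_i\ge\lambda\mu_i+w\qquad\text{for all } i\in\textstyle\bigcup\mathcal S,\tag{1}$$

$$2\lambda z_1+z_2\le2w-y^Ty-\sum_{i\in S}s_i^2\qquad\text{for all }S\in\mathcal S.\tag{2}$$

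For $T\subseteq C\subseteq[n]$, let $\mathcal S(C,T)$ consist of the $K$-sets $S$ with $S\cap C=T$. A nonempty family of this form is a *pattern* with *core* $C$. For a pattern, (2) reduces to one inequality: sum $s_i^2$ over $T$ and add the $K-|T|$ largest values outside $C$. A block can therefore be checked by substitution and sorting.

The dual problem of level $m$ is

$$(P_m^*)\qquad G\big(z,C,(\beta_T)_T\big)=z\to\text{v-max},\qquad\big(z,C,(\beta_T)_T\big)\in\mathcal B_m .$$

Here $\mathcal B_m$ requires that $|C|\le m$ and that $\beta_T$ is a block for $(z,\mathcal S(C,T))$, for every pattern with core $C$. There are at most $2^m$ blocks, each with $2(n+q)$ real entries. Different blocks may use different weights $\lambda$.

**Definition 3.** A point of $\mathcal B_m$ with value $z$ is *efficient* for $(P_m^*)$ if $G(\mathcal B_m)$ contains no $z'\ge z$ with $z'\ne z$.

**Definition 4.** *Weak duality* means $G(\mathcal B_m)\subseteq\mathcal U$. *Strong duality* means that every efficient value of $(P)$ is an efficient value of $(P_m^*)$. *Converse duality* is the opposite inclusion. We write $m^*$ for the least $m$ with $G(\mathcal B_m)=\mathcal U$.

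For convex problems, vector duality is treated comprehensively by Boţ, Grad and Wanka (2009). Wanka and Göhler (2001) extended the Markowitz dual to short sales. Lexicographic multipliers for convex multiobjective problems go back to Martínez-Legaz (1988), and $\mathbb D$ is a convenient form of that idea.

In discrete multiobjective problems, Brun et al. (2024) study Lagrangian bounds at supported and unsupported solutions. De Santis et al. (2023) use duals of subproblems with fixed integer variables within branch-and-bound.

For scalar problems with a cardinality constraint, a real block is a dual form of the perspective relaxation of Frangioni and Gentile (2006). Bertsimas and Cory-Wright (2022) give a sufficient condition for this relaxation to be exact in portfolio selection. Askari, d'Aspremont and El Ghaoui (2021) bound its gap for low-rank data, and we use their reduction to few fractional variables. Fixing variables by dual information is known as safe screening (Atamtürk and Gómez (2020), Wada et al. (2026)). The idea of a core is due to Balas and Zemel (1980).

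The closest probabilistic result is that of Dey, Dubey and Molinaro (2020). They obtain branch-and-bound trees of polynomial size for random linear binary programs with a fixed number of constraints. We follow them in counting data points in all thin slabs simultaneously. Fattahi and Gómez (2026) obtain probabilistically exact formulations of polynomial size for banded quadratic problems with indicators. Our lower bound adapts the parity obstruction of Jeroslow (1974).

We know of no earlier vector dual for $(P)$ with $K<n$ that is exact on the whole frontier with a subpolynomial number of blocks, nor of a matching lower bound.

## 3. Weak duality

**Theorem 1.** *If there is a block for $(z,\mathcal S)$, then no $x\in\Delta_S$ with $S\in\mathcal S$ dominates $z$. In particular, weak duality holds at every level.*

*Proof.* Let $\delta_i\ge0$ be the slack in (1), and let $\delta_0\ge0$ be the slack in (2) for $S$. Expanding the squares and using $\sum_{i\in S}x_i=1$ gives

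$$(f_2(x)-z_2)+2\lambda(f_1(x)-z_1)=(B^Tx-y)^T(B^Tx-y)+\sum_{i\in S}(\sqrt{d_i}x_i-s_i)^2+2\sum_{i\in S}x_i\delta_i+\delta_0 .\tag{3}$$

By Lemma 1 below, the right side is nonnegative, while the left side would be negative if $x$ dominated $z$. Finally, every admissible portfolio is supported in a $K$-set, and the patterns with a given core cover all $K$-sets. ∎

**Lemma 1.** *In $\mathbb D$, sums and products of nonnegative elements are nonnegative, and so are all squares. Multiplication by a positive real number preserves strict inequalities. Taking real parts preserves sums, products and weak inequalities.*

*Proof.* Only the product rule needs checking. Let $a+\varepsilon a'$ and $b+\varepsilon b'$ be nonnegative. If $a,b>0$, their product is positive. If, say, $a=0$, then $a'\ge0$ and the product is $\varepsilon a'b\ge0$. Squares are nonnegative because the order is total. ∎

## 4. Optimality conditions and strong duality

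**Proposition 1.** *Consider a block for $(z,\mathcal S)$, a set $S\in\mathcal S$, and $x\in\Delta_S$ with $f_1(x)=z_1$. Then $F(x)=z$ if and only if the real parts of the block satisfy*

i) $y=B^Tx$ *and* $s_i=\sqrt{d_i}\,x_i$ *for* $i\in S$;

ii) *equality in (1) whenever* $x_i>0$;

iii) *equality in (2) for* $S$.

*Proof.* Take real parts in (3). ∎

We shall use the following observation several times.

> (O) If a real tuple with $\lambda\ge0$ satisfies (1) and satisfies (2) strictly, then a real block exists.

Indeed, replace $(\lambda,w)$ by $(\lambda+t,\,w-t\max_i\mu_i)$ with small $t>0$.

Next we treat a fixed support.

**Proposition 2.** *Let $S\ne\emptyset$, and suppose that no $x\in\Delta_S$ dominates $z$. Then there is a block for $(z,\{S\})$. It can be chosen real unless there are $\hat x\in\Delta_S$ and $j\in S$ with*

$$F(\hat x)=z,\qquad\mu_j>E(\hat x),\qquad(\sigma\hat x)_j=V(\hat x).\tag{4}$$

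*Proof.* Put $R=-z_1$. If $R>\max_{i\in S}\mu_i$, take $y=0$, $s=0$, $w=-\lambda\max_{i\in S}\mu_i$ and $\lambda$ large.

Otherwise let $\hat x$ minimize $V$ on $\{x\in\Delta_S:E(x)\ge R\}$. Then $V(\hat x)\ge z_2$. Since the constraints are linear, the Karush–Kuhn–Tucker conditions give real $\lambda\ge0$ and $w$ with

$$(\sigma\hat x)_i\ge\lambda\mu_i+w\quad(i\in S),\qquad V(\hat x)=\lambda R+w .$$

We seek a block of the form $y=B^T\xi$, $s_i=\sqrt{d_i}\xi_i$. Conditions (1) and (2) then follow from

$$(\sigma\xi)_i\ge\lambda\mu_i+w\quad(i\in S),\qquad z_2\le2\lambda R+2w-\xi^T\sigma\xi .\tag{5}$$

These hold for $\xi=\hat x$. We are done if $\lambda>0$, and by (O) also if $V(\hat x)>z_2$.

There remains the case $\lambda=0$, $w=V(\hat x)=z_2$, in which $F(\hat x)=z$. If no $j$ satisfies (4), then (5) holds for $\xi=\hat x$ and $(\lambda,w)=(t,z_2-tR)$ with small $t>0$.

If some $j$ satisfies (4), consider the linear program $\max\{E(x):x\in\Delta_S,\ \sigma x=\sigma\hat x\}$. All its feasible points have variance $z_2$, so its value is $R$. Linear programming duality gives real $\xi',w'$ with

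$$(\sigma\xi')_i\ge\mu_i+w'\quad(i\in S),\qquad\hat x^T\sigma\xi'=R+w' .$$

Now $\xi=\hat x+\varepsilon\xi'$, $\lambda=\varepsilon$ and $w=z_2+\varepsilon w'$ satisfy (5). ∎

**Remark 1.** Let $e_j$ be the $j$-th unit vector. Under (4), the return increases linearly along $\hat x+t(e_j-\hat x)$, while the variance changes by $O(t^2)$. If this segment is admissible, then $z$ is not a properly efficient value.

To state the main theorem, we introduce two quantities for the case in which all $d_i>0$. Define the normalized data and their Gram matrices by

$$v_i=\frac{(-b_i,\mu_i,1)}{\sqrt{d_i}}\in\mathbb R^q,\qquad H_S=\operatorname{diag}(\mathrm{Id}_p,0,0)+\sum_{i\in S}v_iv_i^T,\qquad|\eta|_S^2=\eta^TH_S\eta .$$

The *leverage* and the *slab count* are

$$\ell=\max_{|S|=K}\ \max_{i\in[n]}\ v_i^TH_S^{-1}v_i,\qquad\omega(t)=\max_{\theta\in\mathbb R^q}\#\{i:|v_i^T\theta-1|\le t\}.$$

We put $\ell=\infty$ if some $H_S$ with $|S|=K$ is singular. For finite $\ell$, the Schwarz inequality gives $|v_i^T\eta|\le\sqrt\ell\,|\eta|_S$ for all $i$ and all $K$-sets $S$.

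**Theorem 2.** *Assume one of the following:*

a) $K=n$;

b) $m\ge n$;

c) *all* $d_i>0$, $\ W:=2q^2\ell\le\frac12$, *and* $m\ge\omega(W)$.

*Then $G(\mathcal B_m)=\mathcal U$, and strong and converse duality hold between $(P)$ and $(P_m^*)$.*

*If $\bar x$ is efficient, every dual solution with value $F(\bar x)$ satisfies i)–iii) of Proposition 1 for each $K$-set $S\supseteq\operatorname{supp}\bar x$ and the block of its pattern. If $\bar x$ is properly efficient, there is such a solution with real blocks only.*

Cases a) and b) follow quickly from Proposition 2. The substance of the theorem is case c).

*Proof.* Let $z\in\mathcal U$ and $R=-z_1$. We construct a point of $\mathcal B_m$ with value $z$. In case a) take $C=\emptyset$, and in case b) take $C=[n]$. Each pattern then consists of one set, so Proposition 2 and Remark 1 apply.

Assume c). A block for $(z,\{[n]\})$ is also a block for the pattern with empty core. Proposition 2 therefore settles the case $R>\max_i\mu_i$, and we suppose $R\le\max_i\mu_i$.

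*Step 1: a scalar dual function.* On $\Theta=\{\theta=(y,\lambda,w)\in\mathbb R^q:\lambda\ge0\}$ define

$$s_i(\theta)=\max(0,v_i^T\theta),\qquad g(\theta,u)=2\lambda R+2w-y^Ty-\sum_iu_is_i(\theta)^2\quad(u\in[0,1]^n).$$

This function is concave and differentiable in $\theta$. We write $g(\theta,S)$ when $u$ is the indicator vector $1_S$. The tuple $(y,s(\theta),\lambda,w)$ satisfies (1) for all $i$, and (2) becomes $z_2\le g(\theta,S)$. Identity (3), with $g(\theta,S)$ in place of $z_2$, shows that

$$g(\theta,S)\le V(x)\quad\text{whenever }x\in\Delta_S,\ E(x)\ge R.\tag{6}$$

Suppose that $\theta$ maximizes $g(\cdot,S)$ on $\Theta$. Put $x_i=s_i(\theta)/\sqrt{d_i}$ on $S$ and $x_i=0$ elsewhere. The first-order conditions are $B^Tx=y$, $\sum_ix_i=1$, $E(x)\ge R$ and $\lambda(E(x)-R)=0$. They imply $\sum_id_ix_i^2=\lambda R+w-y^Ty$. Hence

$$x\in\Delta_S,\qquad B^Tx=y,\qquad E(x)\ge R,\qquad V(x)=g(\theta,S).\tag{7}$$

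Let $\psi(\theta)=\min_{|S|=K}g(\theta,S)$. It is bounded above by (6), applied to a security of largest expected return. Moreover, $\Theta$ is covered by finitely many polyhedra on which $\psi$ is quadratic. A quadratic function bounded above on a nonempty polyhedron attains its maximum there (Frank and Wolfe (1956)). Thus $\psi$ has a maximizer $\theta^*$. Put $\psi^*=\psi(\theta^*)$ and $s_i^*=s_i(\theta^*)$, and let $\tau$ be the $K$-th largest $s_i^*$.

*Step 2: the case $\tau=0$.* We have $g(\cdot,[n])\le\psi$, with equality at $\theta^*$. So $\theta^*$ maximizes $g(\cdot,[n])$. The portfolio $x^*$ from (7) has fewer than $K$ positions. By (6) and strict convexity, it is the unique minimizer of $V$ on $\{x\in\Delta:E(x)\ge R\}$.

Since $x^*$ is admissible, $V(x^*)\ge z_2$. Every $x\in\Delta$ with $F(x)\le z$ therefore equals $x^*$, and so does not dominate $z$. Proposition 2 with $S=[n]$ gives a block for the empty core. If (4) occurs, then $\hat x=x^*$, and the segment in Remark 1 is admissible. From now on let $\tau>0$.

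*Step 3: rounding.* The superdifferential of $\psi$ at $\theta^*$ is the convex hull of the gradients of the active functions $g(\cdot,S)$. Hence $\theta^*$ maximizes $g(\cdot,u^*)$ on $\Theta$ for some $u^*\in[0,1]^n$ with

$$\sum_iu_i^*=K,\qquad u_i^*=1\ \text{ if }s_i^*>\tau,\qquad u_i^*=0\ \text{ if }s_i^*<\tau .$$

On $Z=\{i:s_i^*=\tau\}$, replace $u^*$ by a vertex of the polytope

$$\Big\{u\in[0,1]^Z:\sum_{i\in Z}u_iv_i=\sum_{i\in Z}u_i^*v_i\Big\}.$$

This preserves $\nabla_\theta g(\theta^*,u^*)$. It also preserves $\sum_iu_i^*$, since $v_i^T\theta^*=\tau>0$ on $Z$. Now at most $q$ entries are fractional, and their sum is an integer. Rounding them with the same sum gives a $K$-set $S^*$ such that $u^*-1_{S^*}$ is supported in $Z$ and

$$\|u^*-1_{S^*}\|_1\le q,\qquad g(\theta^*,S^*)=\psi^* .$$

*Step 4: the core and the gap.* Put

$$\rho=\tau\sqrt W,\qquad C=\{i:|s_i^*-\tau|\le\tau W\},\qquad I=\{i:s_i^*>\tau(1+W)\}.$$

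Using $\theta^*/\tau$ in the definition of $\omega$ gives $|C|\le\omega(W)\le m$. Also $I\subseteq S^*\subseteq I\cup C$.

For a $K$-set $S\subseteq I\cup C$, let $\theta_S$ maximize $g(\cdot,S)$ on the compact convex set $N_S=\{\theta\in\Theta:|\theta-\theta^*|_S\le\rho\}$. On $N_S$ we have

$$|v_i^T(\theta-\theta^*)|\le\sqrt\ell\,\rho=\frac{\tau W}{\sqrt2\,q}\le\frac{\tau W}2\qquad(i\in[n]).\tag{8}$$

In particular, $v_i^T\theta\ge\tau(1-3W/2)>0$ for $i\in S$. So $g(\cdot,S)$ is quadratic on $N_S$ with Hessian $-2H_S$, and first-order optimality of $\theta_S$ gives

$$g(\theta_S,S)\ge g(\theta^*,S)+|\theta_S-\theta^*|_S^2\ge\psi^*+|\theta_S-\theta^*|_S^2 .$$

A local maximizer of a concave function is global. Consequently

$$g(\theta_S,S)<\psi^*+\rho^2\quad\Longrightarrow\quad\theta_S\text{ maximizes }g(\cdot,S)\text{ on }\Theta.\tag{9}$$

For $\theta^*+\eta\in N_{S^*}$ we have $\nabla_\theta g(\theta^*,u^*)^T\eta\le0$. Therefore

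$$\begin{aligned}g(\theta^*+\eta,S^*)&\le\psi^*+2\tau\sum_i(u^*-1_{S^*})_i\,v_i^T\eta-|\eta|_{S^*}^2\\&\le\psi^*+2\tau q\sqrt\ell\,|\eta|_{S^*}-|\eta|_{S^*}^2\\&\le\psi^*+\tau^2q^2\ell=\psi^*+\rho^2/2 .\end{aligned}$$

By (9) and (7), some admissible portfolio has return at least $R$ and variance at most $\psi^*+\rho^2/2$. Since $z\in\mathcal U$,

$$z_2\le\psi^*+\rho^2/2.\tag{10}$$

*Step 5: the blocks.* Fix a pattern $\mathcal S(C,T)$.

Suppose first that $|I|+|T|\ne K$. Every $S$ in the pattern then differs from $S^*$ at an index outside $C$. Since $|S|=|S^*|$, and $S^*$ consists of $K$ largest values $s_i^*$,

$$g(\theta^*,S)-\psi^*=\sum_{i\in S\triangle S^*}\big|(s_i^*)^2-\tau^2\big|\ge\tau^2W=\rho^2 .$$

By (10) and (O), there is a real block.

Suppose now that $|I|+|T|=K$, and put $S=I\cup T$. By (8),

$$s_i(\theta_S)>\tau>s_j(\theta_S)\qquad(i\in I,\ j\notin I\cup C).\tag{11}$$

Thus $S$ minimizes $g(\theta_S,\cdot)$ over the pattern. If $g(\theta_S,S)>z_2$, then (O) gives a real block.

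Otherwise (10) and (9) apply. The portfolio $x$ from (7) satisfies $F(x)\le z$, hence $F(x)=z$, and it is positive on all of $S$. Take a block $(y,s,\lambda,w)$ for $(z,\{S\})$ from Proposition 2. By Remark 1, it can be chosen real if $z$ is a properly efficient value.

Let $\theta^0$ be the real part of $\theta=(y,\lambda,w)$. By Proposition 1, the $y$-component of $\theta^0$ is $B^Tx$, and

$$v_i^T\theta^0=\sqrt{d_i}\,x_i=v_i^T\theta_S\qquad(i\in S).$$

Hence $|\theta^0-\theta_S|_S=0$, that is, $\theta^0=\theta_S$. For $i\notin S$, redefine $s_i=\max(0,v_i^T\theta)$ in $\mathbb D$. Then (1) holds for all $i$, and $s$ has real part $s(\theta_S)$. By (11), inequality (2) for $S$ implies (2) for the whole pattern.

*Step 6: conclusion.* Together with Theorem 1, we have proved $G(\mathcal B_m)=\mathcal U$ in all three cases, with real blocks at properly efficient values.

If $\bar x$ is efficient, then $F(\bar x)\in\mathcal U$, and $\bar x$ dominates every other $z'\ge F(\bar x)$. This proves strong duality. Proposition 1 gives the optimality conditions.

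Conversely, let $z$ be maximal in $\mathcal U$. Then $z+(0,1/k)$ is dominated by an admissible portfolio for every $k\ge1$. By compactness, some admissible $\bar x$ satisfies $F(\bar x)\le z$. Since $z\in\mathcal U$, we get $F(\bar x)=z$, and $\bar x$ is efficient. ∎

**Remark 2.** Let $K=n$ and let $\bar x$ be properly efficient. Taking $\hat x=\bar x$ in the proof of Proposition 2 gives real $\lambda>0$ and $w$ with $(\sigma\bar x)_i\ge\lambda\mu_i+w$ and $V(\bar x)=\lambda E(\bar x)+w$. In Wanka's notation, the point $y=-\bar x$, $z=(-E(\bar x),2V(\bar x))$ is then dual admissible with weights $(2\lambda,1)$. It has value $F(\bar x)$ and satisfies his optimality conditions. This recovers his Theorem 2.

## 5. The size of the dual problem

We now regard the data of the securities as random, with all $d_i>0$. The vector $v_i$ determines $(b_i,\mu_i,d_i)$.

**Theorem 3.** *Let $v_1,\dots,v_n$ be independent and satisfy*

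$$\mathbb P(|v_i^T\theta-1|\le t)\le\kappa t\qquad(\theta\in\mathbb R^q,\ 0<t\le\tfrac12).\tag{12}$$

*Let $L>0$, $n\ge4q^2L$, and let $k\ge1$ be an integer. With probability at least*

$$1-(2n+1)^q\,(2e\kappa q^2L/k)^k,$$

*condition c) of Theorem 2 holds with $m=q+k-1$, simultaneously for all $K$ whose leverage satisfies $\ell\le L/n$.*

*In particular, for fixed $p,\kappa,L$, with probability at least $1-n^{-1+o(1)}$ all these $K$ satisfy*

$$m^*\le(p+3)\frac{\log n}{\log\log n}.\tag{13}$$

*Proof.* Put $t=2q^2L/n\le\frac12$. It suffices to bound the probability that $\omega(t)\ge q+k$.

In that event there is a set $A$ of $q+k$ indices for which the polyhedron $\{\theta:|v_i^T\theta-1|\le t,\ i\in A\}$ is nonempty. A minimal face of it is an affine space given by equations $v_i^T\theta=1\pm t$, $i\in A_0$, with $|A_0|\le q$. The point of least norm in this space depends only on the signs and on the $v_i$ with $i\in A_0$. Its slab contains at least $k$ of the other vectors.

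There are at most $(2n+1)^q$ choices of $A_0$ and signs. For each choice, condition on the $v_i$ with $i\in A_0$. By independence and (12), the probability that at least $k$ other vectors lie in the slab is at most $\binom nk(\kappa t)^k\le(e\kappa nt/k)^k$. This proves the first assertion.

For the second, take $k=\lfloor(q+1)\log n/\log\log n\rfloor-q+1$. ∎

Condition (12) needs randomness only in the specific variances. Suppose that $\mu$ and $B$ are fixed and that the $\log d_i$ are independent with densities at most $\phi$. The event in (12) confines $\log d_i$ to an interval of length $2\log\frac{1+t}{1-t}\le5t$, so $\kappa=5\phi$ works.

The leverage condition restricts $K$: testing with $\eta=(0,\dots,0,1)$ shows that $\ell\ge1/K$. In the following setting it holds automatically.

**Corollary.** *Fix $p$ and $\alpha,\phi,\varrho>0$. Let the $v_i$ be independent, with densities at most $\phi$ and with $\|v_i\|\le\varrho$. Then, with probability at least $1-n^{-1+o(1)}$, inequality (13) holds for all $K\ge\alpha n$. Strong and converse duality then hold for a dual with $n^{1+O(1/\log\log n)}$ real variables.*

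*Proof.* A slab in (12) meets the ball of radius $\varrho$ only if $\|\theta\|\ge1/(2\varrho)$. Its width is then at most $4\varrho t$, which gives (12) with a constant $\kappa$.

Choose $\delta>0$ such that $\mathbb P(|v_i^T\eta|\le2\delta)\le\alpha/4$ for all unit vectors $\eta$. Apply Hoeffding's inequality on a finite $(\delta/\varrho)$-net of the unit sphere. Outside an event of exponentially small probability, every unit vector $\eta$ then has at most $\alpha n/2$ indices with $|v_i^T\eta|\le\delta$. Hence

$$H_S\succeq\tfrac12\alpha\delta^2n\,\mathrm{Id}\qquad\text{whenever }|S|\ge\alpha n.\tag{14}$$

Thus $\ell\le2\varrho^2/(\alpha\delta^2n)$, and Theorem 3 applies. ∎

## 6. Sharpness of the bound

We prove the lower bound for a wider class of dual solutions. A *certificate* for $z$ is a collection of patterns, possibly with different cores, that covers all $K$-sets and has a block for $z$ on each pattern. This includes the partitions produced by branching on individual securities. A point of $\mathcal B_m$ gives a certificate with at most $2^m$ patterns.

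In this section $p=0$, so that $v_i=(\mu_i,1)/\sqrt{d_i}$. The obstruction consists of two groups of nearly identical securities that compete for the last positions.

**Proposition 3.** *For each $\gamma>0$, the following holds for all sufficiently large integers $M$. Let $v_i\in[1,2]^2$, and let $H_S\succeq\gamma n\,\mathrm{Id}$ for all $K$-sets $S$. Let $\hat\theta=(\hat\lambda,1)$ with $\gamma\le\hat\lambda\le1$, and put $t_i=v_i^T\hat\theta$. Let $a,a'\in[1,2]^2$ satisfy $\|a-a'\|\ge\frac12$ and $a^T\hat\theta=a'^T\hat\theta=h$. Suppose that $[n]$ is partitioned into $I,A,A',O$ such that*

- $|I|=K-M$, $\ |A|+|A'|=2M$, *and* $|A|,|A'|\ge M/2$;
- $t_i\ge h+2/n$ *on* $I$, $\ t_i\le h-2/n$ *on* $O$, *and* $|t_i-h|\le1/(M^2n)$ *on* $A\cup A'$;
- $\|v_i-a\|\le3/M^2$ *on* $A$, *and* $\|v_i-a'\|\le3/M^2$ *on* $A'$.

*Then there is an efficient $\bar x$ such that every certificate for $F(\bar x)$ has at least $2^{M/2}/(4M+2)$ patterns.*

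*Proof.* Implied constants depend only on $\gamma$. Note that $n\ge2M$ and that $h$ and all $t_i$ lie in $[1,4]$.

Call a $K$-set $S$ *regular of type $k$* if $I\subseteq S\subseteq I\cup A\cup A'$ and $|S\cap A|=k$. Put $k_0=\lfloor|A|/2\rfloor$, so that $M-k_0=\lceil|A'|/2\rceil$. Define

$$c=\sum_{i\in I}t_iv_i+h\big[(k_0+\tfrac12)a+(M-k_0-\tfrac12)a'\big],\qquad Q=\max_{|S|=K}\sum_{i\in S}t_i^2 .$$

A set that is not regular omits an index of $I$ or contains one of $O$. A single exchange then increases $\sum_St_i^2$ by at least $1/n$. In particular, $Q$ is attained at a regular set. For a regular set of type $k$,

$$c-\sum_{i\in S}t_iv_i=h(k_0+\tfrac12-k)(a-a')+O(1/M),\qquad Q-\sum_{i\in S}t_i^2=O\big(1/(Mn)\big).\tag{15}$$

Let $u$ be the indicator vector of a $K$-set, or the average of two such vectors. If $\sum_iu_i\xi_iv_i=c'$, then

$$\sum_iu_i\xi_i^2=2\hat\theta^Tc'-\sum_iu_it_i^2+\sum_iu_i(\xi_i-t_i)^2 .\tag{16}$$

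Given $c'$ with $r:=c'-\sum_iu_it_iv_i=O(1)$, such a $\xi$ is

$$\xi_i=t_i+v_i^T\Big(\sum_ju_jv_jv_j^T\Big)^{-1}r .\tag{17}$$

It is positive for large $M$, and it makes the last sum in (16) $O(\|r\|^2/n)$.

We represent a portfolio $x$ by $\xi_i=c_2\sqrt{d_i}\,x_i$. Then $\sum_i\xi_iv_i=c_2(E(x),1)$ and $\sum_i\xi_i^2=c_2^2V(x)$.

*The efficient portfolio.* Apply (17) to a regular set of type $k_0$ with $c'=c$, and restrict $\xi$ to that set. This gives an admissible $x$ with $c_2E(x)=c_1$ and $c_2^2V(x)=2\hat\theta^Tc-Q+O(1/n)$. By compactness, there is an efficient $\bar x$ with $F(\bar x)\le F(x)$.

Let $\bar\xi$ represent $\bar x$, and let $\bar S$ be a $K$-set containing its support. Write $\bar c=\sum_i\bar\xi_iv_i=c+(\nu,0)$ with $\nu\ge0$. By (16), $c_2^2V(\bar x)\ge2\hat\theta^Tc+2\hat\lambda\nu-Q$. Hence $\nu=O(1/n)$, and (15) remains true with $\bar c$ in place of $c$.

We claim that

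$$c_2^2V(\bar x)\ge2\hat\theta^T\bar c-Q+\frac1{200n}.\tag{18}$$

If $\bar S$ is not regular, this follows from (16) and the exchange argument. If it is regular, then (15) gives

$$\Big\|\sum_{i\in\bar S}(\bar\xi_i-t_i)v_i\Big\|\ge\tfrac14-O(1/M)\ge\tfrac15 .$$

Since $\|v_i\|^2\le8$, the Schwarz inequality gives $\sum_{\bar S}(\bar\xi_i-t_i)^2\ge1/(200n)$. Again (18) follows from (16).

*No block covers both of the types $k_0$ and $k_0+1$.* Suppose that a pattern with a block for $F(\bar x)$ contains regular sets of both types. Let $u$ be the average of their indicator vectors, and define $\xi$ by (17) with $c'=\bar c$. By (15), $r=O(1/M)$, so

$$\sum_iu_i\xi_i^2=2\hat\theta^T\bar c-Q+O\big(1/(Mn)\big).$$

Take the real parts of the block and put $\theta=(\lambda,w)$. By (1), $s_i\ge v_i^T\theta$ whenever $u_i>0$. Averaging (2) over the two sets gives

$$V(\bar x)\le\frac{2\theta^T\bar c}{c_2}-\sum_iu_is_i^2\le\sum_iu_i\Big(\frac{2\xi_is_i}{c_2}-s_i^2\Big)\le\frac1{c_2^2}\sum_iu_i\xi_i^2 .$$

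For large $M$ this contradicts (18).

*Counting.* There are $N_1N_2$ regular sets of type $k_0$, where $N_1=\binom{|A|}{k_0}$ and $N_2=\binom{|A'|}{M-k_0}$. Both are central binomial coefficients and are at least $2^{M/2}/(2M+1)$.

Suppose that such a set $S$ lies in a pattern $\mathcal S(C,T)$ with a block. Then $S\cap A'\subseteq C$ or $A\setminus S\subseteq C$. Otherwise an exchange outside $C$ would produce a regular set of type $k_0+1$ in the same pattern.

In the first case $S\cap A'=T\cap A'$. In the second, $A\setminus S=A\cap(C\setminus T)$. So the pattern contains at most $N_1+N_2$ regular sets of type $k_0$. A certificate therefore needs at least $N_1N_2/(N_1+N_2)\ge2^{M/2}/(4M+2)$ patterns. ∎

**Remark 3.** Small leverage alone does not give a small dual. Let $n=4M$, $K=2M$ and $\hat\theta=(\frac12,1)$. Let $I,A,A',O$ consist of $M$ copies of $(2,2)$, $(1,\frac74)$, $(2,\frac54)$ and $(\frac32,1)$, respectively. These vectors are pairwise linearly independent, and every $K$-set contains at least $M/3$ copies of each of two of them. Thus $H_S\succeq\gamma n\,\mathrm{Id}$ with an absolute constant $\gamma>0$, and $\ell=O(1/n)$. Yet Proposition 3 gives $m^*\ge n/8-O(\log n)$.

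It remains to show that a small copy of this obstruction occurs in a random market.

**Theorem 4.** *Fix $0<\alpha<1$. Let $p=0$ and $K=\lfloor\alpha n\rfloor$, and let the $v_i$ be independent and uniform on $[1,2]^2$. With probability tending to one, there is an efficient $\bar x$ such that every certificate for $F(\bar x)$ has at least $2^{\log n/(500\log\log n)}$ patterns.*

*Consequently, with probability tending to one, both $m^*$ and the least level with strong duality lie between*

$$\frac1{500}\,\frac{\log n}{\log\log n}\qquad\text{and}\qquad3\,\frac{\log n}{\log\log n}.$$

*Proof.* The upper bound is the Corollary, applied with $\alpha/2$. For the lower bound put

$$\beta=\min(\alpha,1-\alpha),\qquad J=\lfloor n^{1/10}\rfloor,\qquad M=\Big\lfloor\frac{\log n}{200\log\log n}\Big\rfloor .$$

Then $M^{10M}\le n^{1/20}$ for large $n$. Write a point of the square as $(\frac32+X,\ 2-\alpha+Y)$. For $j=1,\dots,J$ let

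$$\lambda_j=\frac\beta2+\frac{j\beta}{2J},\qquad\zeta_j=Y+\lambda_jX .$$

The pair $(X,\zeta_j)$ has density one on $[-\frac12,\frac12]\times[-\frac\beta2,\frac\beta2]$. Also $\mathbb P(\zeta_j>t)=\alpha-t$ for $|t|\le\beta/2$.

*The strips.* Draw the two level lines of $\zeta_j$ through the data points with the $(K-M)$-th and the $(K+M+1)$-th largest values. The open strip between them, called strip $j$, contains $2M$ data points.

Let $\Omega$ be the event that all $2J$ levels lie in $[-n^{-1/3},n^{-1/3}]$. Hoeffding's inequality and a union bound give $\mathbb P(\Omega)\to1$.

Call strip $j$ *good* if

- its width in the coordinate $\zeta_j$ lies between $M/n$ and $3M/n$;
- all its data points have $|X|>n^{-1/5}$;
- each sign of $X$ occurs at least $M/2$ times among them.

The probability mass of a strip has the beta distribution with parameters $2M+1$ and $n-2M$. Its mean is $(2M+1)/(n+1)$ and its variance is $O(M/n^2)$. When the two levels lie in $[-n^{-1/3},n^{-1/3}]$, this mass equals the width. Given two such levels, the $X$-coordinates of the $2M$ points are independent and uniform.

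Hence each strip is good with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, at least $J/2$ strips are good with probability $1-o(1)$.

*Conditional independence.* The $2J$ level lines and the lines $X=\pm n^{-1/5}$ divide the square into cells. Condition on the indices and positions of the points defining the level lines, and on the cell of every other point.

The ranks of the defining points depend on the other points only through their cells. The other points are therefore conditionally independent and uniform in their cells. The conditioning also determines $\Omega$ and the set of good strips.

On $\Omega$, consider a location in strip $j$ with $|X|>n^{-1/5}$. For $k\ne j$ and large $n$ it satisfies

$$|\zeta_k|\ge\tfrac\beta2n^{-3/10}-n^{-1/3}>n^{-1/3}.$$

So the two parts of strip $j$ with $|X|>n^{-1/5}$ are whole cells, and they avoid the closures of all other strips. In particular, different good strips contain disjoint sets of conditionally independent points.

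*Finding the obstruction.* Let $\bar\zeta_j$ be the middle level of a good strip. Consider the event that all its data points satisfy

$$\tfrac14\le|X|\le\tfrac14+M^{-2},\qquad|\zeta_j-\bar\zeta_j|\le1/(M^2n).$$

Each of the two boxes has area $2/(M^4n)$ and lies in a cell of area at most $3M/(2n)$. The event therefore has conditional probability at least $M^{-10M}\ge n^{-1/20}$. These events are conditionally independent. If at least $J/2$ strips are good, the conditional probability that none of the events occurs is at most $(1-n^{-1/20})^{J/2}\to0$.

Suppose that one occurs, in strip $j$. Take $\hat\theta=(\lambda_j,1)$, and let $a,a'$ be the points of the middle line with $X=\pm\frac14$. Let $A,A'$ index the points in the two boxes. Let $I$ index the points on or above the upper line, and $O$ those on or below the lower line.

The functions $v^T\hat\theta$ and $\zeta_j$ differ by a constant, and the strip has half-width at least $M/(2n)\ge2/n$. Together with (14), this verifies the hypotheses of Proposition 3, with $\gamma$ depending only on $\alpha$.

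Every certificate for the resulting efficient value thus has at least $2^{M/2}/(4M+2)$ patterns. For large $n$ this exceeds $2^{\log n/(500\log\log n)}$. Since level $m$ provides at most $2^m$ patterns, the theorem follows. ∎

## References

Askari, A., d'Aspremont, A. and El Ghaoui, L. (2021) Approximation bounds for sparse programs. arXiv:2102.06742.

Atamtürk, A. and Gómez, A. (2020) Safe screening rules for $\ell_0$-regression from perspective relaxations. *Proceedings of the 37th International Conference on Machine Learning*.

Balas, E. and Zemel, E. (1980) An algorithm for large zero-one knapsack problems. *Operations Research* 28.

Bertsimas, D. and Cory-Wright, R. (2022) A scalable algorithm for sparse portfolio selection. *INFORMS Journal on Computing* 34. arXiv:1811.00138.

Boţ, R. I., Grad, S.-M. and Wanka, G. (2009) *Duality in Vector Optimization*. Springer.

Brun, M., Perini, T., Sinha, S. and Schaefer, A. J. (2024) On the strength of Lagrangian duality in multiobjective integer programming. *Mathematical Programming*.

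De Santis, M., Eichfelder, G., Patria, D. and Warnow, L. (2023) Using dual relaxations in multiobjective mixed-integer quadratic programming. Preprint, Optimization Online.

Dey, S. S., Dubey, Y. and Molinaro, M. (2020) Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

Fattahi, S. and Gómez, A. (2026) Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492.

Frangioni, A. and Gentile, C. (2006) Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming* 106.

Frank, M. and Wolfe, P. (1956) An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3.

Gao, J. and Li, D. (2013) Optimal cardinality constrained portfolio selection. *Operations Research* 61.

Geoffrion, A. M. (1968) Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications* 22.

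Jeroslow, R. G. (1974) Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6.

Markowitz, H. (1952) Portfolio selection. *Journal of Finance* 7.

Martínez-Legaz, J.-E. (1988) Lexicographical order and duality in multiobjective programming. *European Journal of Operational Research* 33.

Wada, N., Ikeda, S., Takano, Y. and Gotoh, J. (2026) Safe screening rules for portfolio optimization with linear and cardinality constraints. arXiv:2608.01871.

Wanka, G. (1999) Multiobjective duality for the Markowitz portfolio optimization problem. *Control and Cybernetics* 28(4).

Wanka, G. and Göhler, L. (2001) Duality for portfolio optimization with short sales. *Mathematical Methods of Operations Research* 53.
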